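# Two integer variables are needed for linear-size exact formulations of the minimum maximum flow degree problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The minimum maximum flow degree problem (MMFDP) asks for an integer flow to a sink that minimizes the largest amount of flow entering plus leaving a node. It has a mixed integer model of linear size with two integer variables. This model is exact: it describes the convex hull of all feasible pairs formed by a flow and an integer bound on its degrees. We show that neither integer variable can be removed cheaply from an exact model. On unit-capacity networks with $n$ nodes, the known model has $O(n^2)$ inequalities, and an exact linear program with $O(n^3)$ inequalities exists. We construct such networks on which every exact formulation with at most one integer variable has $\Omega(n^3/\log^7 n)$ inequalities, whatever auxiliary variables it uses. The lower bound also holds for acyclic networks with capacities $O(n^2)$.

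**KEYWORDS.** Minimum maximum flow degree problem. Extended formulations. Mixed integer programming. Network flow.

## 1. Introduction

Let $\mathcal N=(V,A,b,c)$ be a network without loops or parallel arcs, with $n$ nodes, $m$ arcs, finite integer capacities $c$ and a sink $t$. Each node $v\ne t$ has an integer demand $b(v)\ge 0$, and $b(t)=-\sum_{v\neq t}b(v)$. Given $\phi\in\mathbb R^A$, write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the flow entering and leaving $v$. The set $\Phi(\mathcal N)$ of *feasible flows*, assumed nonempty, consists of the integer vectors with

$$\mathrm{out}(v)-\mathrm{in}(v)=b(v)\quad\forall v\in V,\qquad 0\le\phi\le c. \tag{1}$$

The *flow degree* of $v$ is $\mathrm{in}(v)+\mathrm{out}(v)$, and $\Delta(\mathcal N,\phi)$ is the largest flow degree. The MMFDP is to minimize $\Delta(\mathcal N,\phi)$ over $\Phi(\mathcal N)$. Its *polyhedron* is

$$P(\mathcal N)=\operatorname{conv}\{(\phi,\Delta):\phi\in\Phi(\mathcal N),\ \Delta\in\mathbb Z,\ \Delta\ge\Delta(\mathcal N,\phi)\}.$$

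Integrality matters even in tiny instances. If a source of demand 3 reaches $t$ by two disjoint paths of length two with ample capacity, the optimum is 4, while a fractional flow achieves 3.

The MMFDP arose as a bound for the flow coloring problem [Campêlo et al., 2015]. Matias and Campêlo [2018] modeled it with one integer variable per arc, and Campêlo and Matias [2021b] solved it in polynomial time. Campêlo and Matias [2021a] then gave a model $F_2$ with only two integer variables, and asked whether a linear program could model the problem directly.

We study how far $F_2$ can be improved. Following Cevallos et al. [2018], an *(exact) formulation* of a polyhedron $P$ with *size* $R$ and $k$ *integer variables* consists of a polyhedron $Q$, given by $R$ inequalities and any number of equations, and affine maps $\pi,\zeta$ such that

$$P=\operatorname{conv}\{\pi(q):q\in Q,\ \zeta(q)\in\mathbb Z^k\}.$$

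The model $F_2$ is a formulation of $P(\mathcal N)$, so it remains correct when arc costs are added to the objective.

**Theorem 1.**

1. *If $\mathcal N$ has unit capacities, then $P(\mathcal N)$ has a formulation of size $O(n+m)$ with two integer variables, and one of size $O(n(n+m))$ with none.*
2. *For every large $n$, there is a unit-capacity network with $n$ nodes, and demands 0 or 1 outside the sink, such that every formulation of $P(\mathcal N)$ with at most one integer variable has size $\Omega(n^3/\log^7n)$.*
3. *The same lower bound holds for a family of acyclic networks with capacities and demands $O(n^2)$. Their polyhedra have formulations of size $O(n^3)$ without integer variables.*

Hence, on unit-capacity networks, two integer variables give size $O(n^2)$, while with zero or one the worst-case size is $n^3$ up to logarithmic factors. The theorem concerns exact formulations. It does not restrict linear programs that only need to be correct for the single objective $\Delta$.

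To our knowledge, no lower bound beyond the dimension was known for $P(\mathcal N)$. Hildebrand et al. [2015] showed that one integer variable can create exponentially many facets, which does not exclude small formulations with auxiliary variables. Hildebrand et al. [2017] and Cevallos et al. [2018] bound the number of integer variables for polytopes that have no compact linear formulation, whereas our polyhedra have one. Conforti et al. [2017] proved that the disjunctive formulation of Balas [1998] is optimal in its number of variables. For the MMFDP, we show that it is nearly optimal in its number of inequalities. The closest result in spirit is the near-cubic bound of Pelleriti and Pokutta [2026] for the spanning tree polytope, which also uses Fourier analysis of nonnegative factors. We do not use that result.

Our proof borrows several ideas. We compare entries of zero and of small slack, as Rothvoss [2017] does. Chan et al. [2016] simplify nonnegative factors by hiding a random substructure, and we hide a random cut. We use Markov's inequality as in Nisan and Szegedy [1994], and we count along a random chain as in Lubell [1966].

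In Section 2, we prove the upper bounds and reduce the lower bounds to a statement about flows whose value is a multiple of $n$. In Section 3, we prove that statement. Section 4 lists open questions.

## 2. Formulations of the MMFDP polyhedron

Let $\operatorname{xc}(P)$ be the least size of a formulation of $P$ without integer variables. We use two standard facts. First, a formulation of $P$ gives one of each face and each affine image of $P$, with the same size and number of integer variables. Second, for polytopes, $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$ [Balas, 1998].

### 2.1. Upper bounds

The model $F_2$ writes $\Delta=2z+w$ with $z\in\mathbb Z$ and $w\in\{0,1\}$. It has continuous variables $\phi$ satisfying (1) and

$$\mathrm{in}(v)\le z-\tfrac{b(v)}2\quad(b(v)\text{ even}),\qquad \mathrm{in}(v)\le z+w-\tfrac{b(v)+1}2\quad(b(v)\text{ odd}).$$

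For integer flows, these constraints say that all flow degrees are at most $\Delta$. The matrix of the variables $\phi$ is totally unimodular [Campêlo and Matias, 2021a, Proposition 2]. So each integer $\Delta$ defines an integral polytope $P_\Delta$, and $F_2$ is a formulation of $P(\mathcal N)$ of size $O(n+m)$.

**Proposition 1.** *If $\Delta_1\le\Delta(\mathcal N,\phi)\le\Delta_2$ for all $\phi\in\Phi(\mathcal N)$, with $\Delta_1,\Delta_2$ integers, then $\operatorname{xc}(P(\mathcal N))=O((\Delta_2-\Delta_1+1)(n+m))$.*

*Proof.* Take the convex hull of the polytopes $P_\Delta\times\{\Delta\}$ for $\Delta_1\le\Delta\le\Delta_2$, and add the ray along $\Delta$. $\square$

With unit capacities, flow degrees are less than $2n$. This proves part 1 of Theorem 1.

### 2.2. Two auxiliary polytopes

From now on, $n$ is a large parameter, and our networks will have $O(n)$ nodes. Let $W=\{1,\dots,n\}$ and $L=6n$. Consider 0/1 vectors $X=(\chi,\alpha,\beta)$, where $\chi$ is indexed by the pairs $u<v$ in $W$, and $\alpha,\beta$ by $W\times\{1,\dots,L\}$. Put

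$$a_u=\sum_j\alpha_{uj},\qquad o_u=\sum_j\beta_{uj},\qquad s_u=\sum_{v>u}\chi_{uv}-\sum_{v<u}\chi_{vu}.$$

We call $X$ a *core flow* if $a_u-o_u=s_u$ for all $u$. Its *value* is $\sum_ua_u$. Thus $\chi$ is a flow inside $W$, fed through $\alpha$ and drained through $\beta$.

For $0\le k\le L$, let $\mathcal X_k$ be the set of core flows of value $nk$. It is nonempty, as we may take $\chi=0$ and $a_u=o_u=k$. Define

$$K_n=\operatorname{conv}\bigcup_k\mathcal X_k,\qquad J_n=\operatorname{conv}\{(X^0,X^1,w,wk):0\le k\le L,\ X^0,X^1\in\mathcal X_k,\ w\in\{0,1\}\}.$$

Section 3 proves the following bound.

**Proposition 2.** $\operatorname{xc}(K_n)=\Omega(n^3/\log^7n)$.

The polytope $J_n$ extends it to formulations with one integer variable.

**Proposition 3.** *If $J_n$ has a formulation of size $R$ with at most one integer variable, then $\operatorname{xc}(K_n)\le3(R+1)$.*

*Proof.* Let $(Q,\pi,\zeta)$ be the formulation, with $\zeta=0$ if there is no integer variable. The points listed in the definition of $J_n$ are vertices, because their 0/1 coordinates determine the last one. So each has a preimage in $Q$ with integer $\zeta$, and we fix one. Call an affine function that is nonnegative on $J_n$ *safe* if it is nonnegative on $\pi(Q)$.

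*Claim.* If such a function vanishes at two vertices whose preimages $q_1,q_2$ satisfy $\zeta(q_2)\ge\zeta(q_1)+2$, then it is safe.

*Proof of the Claim.* Suppose that it is negative at $\pi(q)$ for some $q\in Q$. One of the segments from $q$ to $q_1$ or $q_2$ contains a point with $\zeta=\zeta(q_1)+1$. The image of this point lies in $J_n$, yet the function is negative there, a contradiction. $\square$

Let $\ell\ge0$ define a facet of $K_n$, and let $X^*$ be a vertex of that facet. By flow integrality, $k\mapsto\min_{\mathcal X_k}\ell$ is the value function of a parametric linear program, so it is convex. For each $k_0$, take an affine minorant $\gamma_0+\gamma_1k$ that is tight at $k_0$. The *lifting*

$$\ell(X^0)-\gamma_0w-\gamma_1(wk)$$

is nonnegative on $J_n$. It vanishes at $(X^*,X^*,0,0)$. It also vanishes at $(X^0,X^1,1,k_0)$ whenever $X^0$ minimizes $\ell$ on $\mathcal X_{k_0}$ and $X^1\in\mathcal X_{k_0}$ is arbitrary. There are two cases.

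- Every facet has a safe lifting. Add to $Q$ the equations saying that $X^0$ is in the affine hull of $K_n$ and that the last two coordinates are zero. The projection onto $X^0$ is then $K_n$, so $\operatorname{xc}(K_n)\le R$.
- Some facet has no safe lifting. By the claim, every vertex of $K_n$ is the $X^1$-part of a point of $Q$ whose integer $\zeta$ is within 1 of the value at the preimage of $(X^*,X^*,0,0)$. So $K_n$ is the convex hull of the projections of three slices of $Q$, and $\operatorname{xc}(K_n)\le3(R+1)$. $\square$

### 2.3. The hard networks

**Proposition 4.** *There are two networks with $O(n)$ nodes for each of which $J_n$ is an affine image of a face of $P(\mathcal N)$. The first has unit capacities and demands 0 or 1 outside the sink. The second is acyclic, has capacities and demands $O(n^2)$, and satisfies $\operatorname{xc}(P(\mathcal N))=O(n^3)$.*

*Proof.* Put $D=L+1$. We first build an acyclic template with six *hubs* $s,s',h_0,h_1,g_0,g_1$. Arcs at a hub have capacity $D$, and other arcs have capacity 1. A *link* from one hub to another is a new node with an arc from the first and an arc to the second. Some nodes are designated as *even pumps* or *odd pumps*. The template has the following parts.

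- For $i=0,1$, there are $n$ links from $s$ to $h_i$, all even pumps. There is also a copy of $W$, with new nodes $p_1,\dots,p_L,q_1,\dots,q_L$, all arcs $h_i\to p_j\to u\to q_j\to s'$ for $u\in W$, and all arcs $u\to v$ for $u<v$.
- One even pump has an arc from $s$ and arcs to $g_0$ and $g_1$.
- There are $D$ links from $s$ to $g_1$ that are even pumps, and $D$ links from $g_1$ to $s'$ that are odd pumps.
- There are $D$ links from $s$ to $g_0$ that are odd pumps, and $D$ links from $g_0$ to $s'$ that are even pumps.
- There are three more links: from $s$ to $g_0$, from $s$ to $g_1$, and a *marked* one from $g_0$ to $s'$.

An integer $s$–$s'$ flow has *type* $(k,w)$, with $w\in\{0,1\}$, if even pumps carry $k$, odd pumps carry $k+w$ and the marked link carries $D$. In this case both copies of $W$ carry members of $\mathcal X_k$.

Let $k_0$ and $k_1$ be the amounts that the pump of the second item sends to $g_0$ and $g_1$. Conservation at these hubs gives $k_0\le D(1-w)$ and $k_1\le Dw$. Since $k_0+k_1=k$, we get $k_1=wk$. Conversely, every vertex of $J_n$ extends to such a flow, with the two unmarked links of the last item supplying the differences. So the convex hull of these flows maps affinely onto $J_n$.

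*The unit-capacity network.* Merge $s$ and $s'$. Replace each hub by $D$ copies, and each arc at a hub by $D$ unit arcs, one at each copy. Circulations in the new graph aggregate to template flows. Conversely, deal the incoming units of a hub to its copies in cyclic order, arc after arc. Do the same with the outgoing units, starting at the same copy. This lifts every integer template flow.

Let $Z=O(n)$ be the present number of nodes. Add the sink and $Z$ further nodes. Join each even pump to all $Z$ of these nodes, and each odd pump to $Z-1$ of them, by unit arcs in both directions. Give each odd pump demand 1 and a unit arc to the sink.

The flow degree of a pump $v$ is $2\,\mathrm{out}(v)-b(v)$. Hence, for an even pump $v$ and an odd pump $v'$, integer points satisfy

$$\mathrm{out}(v)+\mathrm{out}(v')\le\lfloor\Delta/2\rfloor+\lceil\Delta/2\rceil=\Delta. \tag{2}$$

Consider the face on which all inequalities (2) are tight, the marked link is saturated, and the arcs added in the last step are saturated. There, $\mathrm{out}(v)$ is $Z$ plus the template flow through $v$, for every pump $v$. An integer point with $\Delta=2z+w$ therefore has type $(z-Z,w)$.

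Conversely, a flow of type $(k,w)$ gives a point of this face with $\Delta=2(Z+k)+w$, because nodes other than pumps have flow degree at most $2Z$.

*The acyclic network.* Start again from the template, with $t=s'$. Let $Z=O(n^2)$ be twice its total capacity. Give $s$ a demand equal to the total capacity of its arcs, and add an arc $(s,t)$ of that capacity. Give each odd pump demand 1.

Add a source of demand $Z$ and a path from it to $t$. The path visits all pumps in a topological order, with a new node before each pump and before $t$. Its arcs have capacity $Z$, except that those entering odd pumps have capacity $Z-1$. The new node before each odd pump also has a unit arc to $t$.

Consider the face on which the arcs of the previous paragraph and the marked link are saturated, and (2) is tight. Again $\mathrm{out}(v)$ is $Z$ plus the template flow at each pump. All other nodes, including $t$, have flow degree at most $2Z$, so the same argument applies.

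Finally, every feasible flow has maximum flow degree between $2Z$ and $2(Z+D)+1$. Proposition 1 gives size $O(n^3)$. $\square$

Propositions 2, 3 and 4 prove parts 2 and 3 of Theorem 1, after padding with isolated nodes.

## 3. The lower bound for $K_n$

We factor the slacks of a family of cut inequalities into nonnegative terms. We then show that, on average, a term can serve only polylogarithmically many arcs and flow values. There are $\Theta(n^2)$ arcs and $\Theta(n)$ values to serve.

### 3.1. Valid inequalities and random flows

View $\chi$ as an orientation of the complete graph on $W$: for $u<v$, the edge $uv$ points from $u$ to $v$ if $\chi_{uv}=1$, and from $v$ to $u$ otherwise. Then $s_u$ is the outdegree of $u$ minus $u-1$. In particular, reversing a directed cycle turns a core flow into a core flow with the same $\alpha$ and $\beta$.

Let $S\subseteq W$. An edge with exactly one end in $S$ is a *cut edge*, and it is *outward* if it points away from $S$. Other edges are *internal*. For a core flow $X$, let $T(X)$ consist of

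- its outward edges,
- its coordinates $\alpha_{uj}=1$ with $u\notin S$,
- its coordinates $\beta_{uj}=1$ with $u\in S$.

Summing $a_u=o_u+s_u$ over $S$ shows that the value of $X$ is $|T(X)|$ plus a constant depending only on $S$.

If $Y$ is a core flow of value $1\bmod n$, then

$$\ell_{S,Y}(X)=|T(Y)\setminus T(X)|+\frac{|T(X)\setminus T(Y)|}{n-1}-1$$

is affine in $X$ and lies in $[0,7n^2]$ on $K_n$. Indeed, if the first term vanishes at a vertex of $K_n$, then $|T(X)\setminus T(Y)|\equiv-1\pmod n$.

A random *environment* $\eta$ consists of the following choices, made independently.

- $S$ is a uniform subset of $W$.
- Each $\theta_u$ is uniform in $[0,1/8]$, and each $r_u$ is uniform in $\{n,\dots,5n-1\}$.
- Given these, a cut edge $uv$ with $u\in S$ is *fixed outward* with probability $\frac12+\theta_u-\theta_v$, *active* with probability $\frac1{32}$, and *fixed inward* otherwise.

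Let $E^*$ be the set of active edges, and $M=|E^*|$. For $x\subseteq E^*$, define a random core flow $X(x)$ as follows. Fixed edges have their prescribed direction, and an active edge is outward exactly when it is in $x$. Each internal edge $uv$ independently points from $u$ to $v$ with probability $\frac12+\theta_u-\theta_v\in[\frac38,\frac58]$. Set

$$(a_u,o_u)=(r_u+s_u,\ r_u)\quad(u\in S),\qquad(a_u,o_u)=(r_u,\ r_u-s_u)\quad(u\notin S).$$

These numbers lie in $[0,L]$. The ones of $\alpha_{u\cdot}$ and $\beta_{u\cdot}$ occupy the first $a_u$ and $o_u$ positions. The purpose of $\theta$ and $r$ is to keep $X(x)$ from revealing $S$.

The set $T(X(x))$ depends only on $\eta$ and $x$. The value of $X(x)$ is $v_\eta+|x|$, for an integer $v_\eta$ determined by $\eta$. When $v_\eta+|y|\equiv1\pmod n$, write $\ell_y=\ell_{S,X(y)}$. If $|x|\equiv|y|-1\pmod n$, then $X(x)$ is a vertex of $K_n$ and

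$$\ell_y(X(x))=|y\setminus x|+\frac{|x\setminus y|}{n-1}-1. \tag{3}$$

A node $u$ is *central* if $\theta_u\in[\frac1{32},\frac3{32}]$ and $2n\le r_u<4n$. This has probability $1/4$. An environment is *good* if $M\ge n^2/256$ and at least $M/32$ active edges have two central ends. By Chernoff bounds, this holds with probability $1-o(1)$.

### 3.2. Exchanging two edges

For node-disjoint cut edges $f,g$, let $C(f,g)$ be the 4-cycle formed by $f$, $g$ and two internal edges. If it is directed, exactly one of $f,g$ is outward.

Let $h$ be any function from core flows to $[0,1]$, and put $\bar h(x)=\mathbb E[h(X(x))\mid\eta]$. For $f\in x$ and $g\in E^*\setminus x$ with four distinct central ends, put

$$\bar h_{fg}(x)=\mathbb E\big[h(X(x-f+g))\,\mathbf 1\{C(f,g)\text{ is directed}\}\mid\eta\big].$$

For other pairs, put $\bar h_{fg}(x)=0$. For $y\subseteq x$, define

$$\Gamma(y,x)=\frac{\mathbf 1\{\bar h(x)=0\}}{n^2}\sum_{f\in x\setminus y}\ \sum_{g\in E^*\setminus x}\bar h_{fg}(x).$$

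This measures how much a zero of $\bar h$ can grow under one exchange. Fix an integer $d=\Theta(\log^2n)$ such that $(7/8)^{\sqrt{d/8}}\le n^{-60}$.

**Proposition 5.** *There is an absolute constant $c_1$ with the following property. Let $\eta$ be conditioned to be good. Let $(y,x)$ be uniform among the pairs $y\subseteq x\subseteq E^*$ of two prescribed sizes, which may depend on $\eta$. Then, uniformly in $h$ and in the sizes:*

*(a) $\mathbb E[(\Gamma(y,x)-c_1d)^+]=O(n^{-20})$;*

*(b) $\mathbb E[\mathbf 1_B\Gamma(y,x)]\le 8c_1d^2\,\mathbb E[\mathbf 1_B\bar h(x)]+O(n^{-20})$ for every event $B$ determined by $(\eta,y)$.*

*Proof.* We work in a more convenient experiment. Draw $\eta$ without conditioning, and draw $p,p'$ uniformly from $[0,1]$. Put each active edge in $x$ with probability $p$, and each edge of $x$ in $y$ with probability $p'$. Let $X=X(x)$.

Given $\eta$, the size $|x|$ is uniform in $\{0,\dots,M\}$. Given $x$, the size $|y|$ is uniform in $\{0,\dots,|x|\}$. So the law in the statement has a density $\omega\le n^4$ with respect to this one, and $\omega$ depends only on $(\eta,|y|,|x|)$. Expectations in this proof refer to the new experiment.

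*Step 1: a random family of cycles.* Independently of everything else, select each 4-cycle on $W$ with probability $1/(18n^2)$. Let $\mathcal C$ consist of the selected cycles that share at most one node with every other selected cycle. A cycle shares two or more nodes with at most $9n^2$ others, so it belongs to $\mathcal C$ with probability at least $1/(36n^2)$.

*Step 2: the cut is hidden.* Let $\psi_u=\theta_u+p/32$ for $u\in S$, and $\psi_u=\theta_u$ otherwise. Given $(p,S,\theta)$, the edges are oriented independently. Every edge $uv$, cut or internal, points from $u$ to $v$ with probability $\frac12+\psi_u-\psi_v$.

Given $p$, the joint density of $(S,\psi,\chi,a)$ is therefore proportional to $\Pr(\chi\mid\psi)$ times one indicator for each node $u$. The indicator requires

- $\psi_u-p/32\in[0,\frac18]$ and $n\le o_u<5n$, if $u\in S$;
- $\psi_u\in[0,\frac18]$ and $n\le a_u<5n$, if $u\notin S$.

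Call $u$ *ambiguous* if both lines of conditions hold. Central nodes are ambiguous.

Let $\mathcal D$ consist of the cycles of $\mathcal C$ that are directed in $X$ and have four ambiguous nodes. Let $\varepsilon\in\{0,1\}^{\mathcal D}$ record their directions. Let $\mathcal Z$ record $p,p',\psi,a,o,\mathcal C,\mathcal D$ and the directions of all edges outside the cycles of $\mathcal D$.

Reversing a cycle does not change $a$ or $o$. By the form of the density, given $\mathcal Z$, the bits of $\varepsilon$ are independent. Moreover, the sides of the ambiguous nodes are independent fair coins, independent of $\varepsilon$. Let $\mathcal B\subseteq\mathcal D$ consist of the cycles that meet both $S$ and $W\setminus S$.

*Claim.* For each $\mathcal F\subseteq\mathcal D$ with $|\mathcal F|>d$, we have $\Pr(\mathcal F\subseteq\mathcal B\mid\mathcal Z,\varepsilon)\le n^{-60}$.

*Proof of the Claim.* Take a maximal sequence of cycles of $\mathcal F$, each having at most one node in the union of the earlier ones. Let $l$ be its length. Every cycle of $\mathcal F$ has two nodes in the final union, and no two cycles share two nodes. So $|\mathcal F|\le\binom{4l}2\le8l^2$. Given the sides of the earlier cycles, each cycle of the sequence lies on one side with probability $1/8$. The required probability is thus at most $(7/8)^l\le n^{-60}$. $\square$

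*Step 3: proof of (a).* Let $\mathcal I\subseteq\mathcal B$ consist of the cycles of $\mathcal D$ of the form $C(f,g)$ with $f,g\in E^*\setminus y$. Let $X^C$ be $X$ with $C$ reversed, and set

$$\Xi=\mathbf 1\{\bar h(x)=0\}\sum_{C\in\mathcal I}h(X^C).$$

Take $f\in x\setminus y$ and $g\in E^*\setminus x$ with four distinct central ends. If $C(f,g)$ is in $\mathcal C$ and is directed, then it is in $\mathcal I$. Its reversal is a bijection between the realizations of $X(x)$ and of $X(x-f+g)$ in which it is directed. This bijection changes probabilities by a factor of at most $(5/3)^2$. By Step 1, with $c_1=100$,

$$\Gamma(y,x)\le c_1\,\mathbb E[\Xi\mid\eta,y,x]. \tag{4}$$

The set $\mathcal F=\{C\in\mathcal D:h(X^C)>0\}$ is determined by $(\mathcal Z,\varepsilon)$. For $C\in\mathcal D\setminus\mathcal B$, the flow $X^C$ is another realization of $X(x)$. So $\bar h(x)=0$ implies $\mathcal F\subseteq\mathcal B$, and the claim gives $\Pr(\Xi>d)\le n^{-60}$. Since $\Xi\le n^2$ and $\omega\le n^4$, part (a) follows from (4) and Jensen's inequality.

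*Step 4: a low-degree approximation.* Given $\mathcal Z$, regard $h(X)$ as a function of $\varepsilon$. Let $\sum_{\mathcal F\subseteq\mathcal D}h_{\mathcal F}$ be its orthogonal decomposition for the product law of $\varepsilon$, where $h_{\mathcal F}$ depends only on the bits in $\mathcal F$ [O'Donnell, 2014, Chapter 8]. Averaging over the bits outside $\mathcal B$ gives

$$H=\sum_{\mathcal F\subseteq\mathcal B}h_{\mathcal F}\ge0.$$

Write $H=H_0+H_1$, where $H_1$ collects the terms with $|\mathcal F|>d$. Orthogonality and the claim give $\mathbb E[H_1^2]\le n^{-60}$. Hence $\mathbb E|H_1|\le n^{-30}$.

The bits outside $\mathcal B$ involve only internal edges. Given $(\mathcal Z,S,\varepsilon_{\mathcal B})$, they are independent of $(\eta,y,x)$. Therefore $H(\varepsilon)=\mathbb E[h(X)\mid\mathcal Z,\eta,y,\varepsilon_{\mathcal B}]$, and

$$\Xi':=\mathbb E[\Xi\mid\mathcal Z,\eta,y,\varepsilon_{\mathcal B}]=\mathbf 1\{\bar h(x)=0\}\sum_{C\in\mathcal I}H(\varepsilon^C),$$

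where $\varepsilon^C$ is $\varepsilon$ with the bit of $C$ changed. Also, $\bar h(x)=0$ implies $H(\varepsilon)=0$.

*Step 5: proof of (b).* Condition on $\mathcal Z$, $\eta$, $y$ and the bits outside $\mathcal I$. These determine $\mathcal I$, $|x|$, $\omega$ and $\mathbf 1_B$.

The bits in $\mathcal I$ remain independent, and each takes either value with probability at least $9/34>1/4$. To see this, note that given $(p,p',\eta,y)$, the edges of $E^*\setminus y$ are outward independently with a common probability. The two directions of a cycle in $\mathcal I$ thus differ in weight only through its two internal edges.

Let $N_t$ be the averaging operator that resamples each bit in $\mathcal I$ independently with probability $t$. Let $\mathcal L$ be its derivative at $t=0$. Thus $\mathcal L$ is the sum over $C\in\mathcal I$ of the operator averaging over the bit of $C$, minus the identity. When $H(\varepsilon)=0$,

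$$\mathcal LH(\varepsilon)\ge\tfrac14\sum_{C\in\mathcal I}H(\varepsilon^C).$$

Markov's inequality states that $|q'(0)|\le2d^2\max_{[0,1]}|q|$ for polynomials $q$ of degree at most $d$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $2d^2$, with $q'(0)=\int q\,\mathrm d\nu$ for all such $q$. The function $t\mapsto N_tH_0(\varepsilon)$ is such a polynomial. Since $H\ge0$, we obtain

$$\tfrac14\Xi'\le\int N_tH\,\mathrm d|\nu|+\int N_t|H_1|\,\mathrm d|\nu|+|\mathcal LH_1|.$$

This also holds when $\bar h(x)\ne0$, as the left side is then zero.

Multiply by $\omega\mathbf 1_B$ and take expectations. The operator $N_t$ preserves the conditional law, and $\mathbb E|\mathcal LH_1|\le2n^2\,\mathbb E|H_1|$. So

$$\mathbb E[\omega\mathbf 1_B\Xi]\le8d^2\,\mathbb E[\omega\mathbf 1_BH]+8n^4(d^2+n^2)n^{-30}.$$

Finally, $\mathbb E[\omega\mathbf 1_BH]=\mathbb E[\omega\mathbf 1_B\bar h(x)]$. Together with (4), this proves (b). $\square$

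### 3.3. Proof of Proposition 2

Let $R=\operatorname{xc}(K_n)+1$. We may assume that $R\le n^3$. By the factorization theorem of Yannakakis [1991], there are nonnegative functions $\xi_i,\mu_i$ with

$$\ell(X)=\sum_{i=1}^R\xi_i(X)\mu_i(\ell)$$

for all vertices $X$ of $K_n$ and all $\ell=\ell_{S,Y}$. Discard zero terms and scale so that $\max\xi_i=1$. Then $\mu_i\le7n^2$.

A *label* is a pair $\lambda=(i,q)$, where $q$ is an integer with $n^{-4}\le2^q\le7n^2$. There are $\Lambda=O(R\log n)\le n^4$ labels. Let $h_\lambda=\min\{1,2^{q-1}\xi_i\}$ on the vertices of $K_n$, and $h_\lambda=0$ on other core flows. Let $I_\lambda(y)$ be the indicator of $2^q\le\mu_i(\ell_y)<2^{q+1}$. For every vertex $X$,

$$\sum_\lambda I_\lambda(y)h_\lambda(X)\le\ell_y(X),\qquad\text{and}\qquad\sum_\lambda I_\lambda(y)h_\lambda(X)\ge\tfrac18\ \text{ if }1\le\ell_y(X)\le2. \tag{5}$$

For the second inequality, note that the terms with $\mu_i<2n^{-4}$ contribute at most $2/n$ to $\ell_y(X)$. Every other term is retained with at least a quarter of its value.

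Draw a good environment and a uniform ordering of $E^*$. Put $N=\lfloor n/768\rfloor$. Choose sizes $m_1,\dots,m_N\in[M/3,2M/3]$, depending only on $\eta$, with $m_{j+1}=m_j+n$ and $v_\eta+m_j\equiv1\pmod n$. Let $y_j$ consist of the first $m_j$ edges, and let $G_j$ consist of the last $n$ edges of $y_j$.

Let $y$ be one of the $y_j$. For distinct $e,f\in y$ and $g\in E^*\setminus y$ with six distinct central ends, define

$$\tau_\lambda(y;e,f,g)=I_\lambda(y)\,\mathbb E\big[h_\lambda(X(y-e-f+g))\,\mathbf 1\{C(e,g)\text{ and }C(f,g)\text{ are directed}\}\mid\eta\big].$$

For other triples, put $\tau_\lambda=0$. This quantity lies in $[0,1]$ and is symmetric in $e$ and $f$.

By (3), $\ell_y$ vanishes on $X(y-e)$. So (5) shows that $I_\lambda(y)=1$ forces $\bar h_\lambda(y-e)=0$. Hence

$$\tau_\lambda(y;e,f,g)\le\mathbf 1\{\bar h_\lambda(y-e)=0\}\,(\bar h_\lambda)_{fg}(y-e). \tag{6}$$

Let $\bar\tau_{\lambda j}$ be the average of $\tau_\lambda(y_j;e,f,g)$ over distinct $e,f\in G_j$ and $g\in E^*\setminus y_j$. Write $\Gamma_\lambda$ for the function $\Gamma$ associated with $h_\lambda$.

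*Claim 1.* For each $j$, we have $\sum_\lambda\bar\tau_{\lambda j}\le2$ and $\mathbb E\sum_\lambda\bar\tau_{\lambda j}=\Omega(1)$.

*Proof of Claim 1.* By (3), $\ell_y(X(y-e-f+g))=1+1/(n-1)$. So (5) gives the upper bound.

For a triple with six distinct central ends, both cycles are directed when four distinct internal edges have prescribed directions. By (5), $\sum_\lambda\tau_\lambda\ge(3/8)^4/8$ for such a triple. Given $\eta$, the triple $(e,f,g)$ is a uniform triple of distinct active edges. As $\eta$ is good, it has six distinct central ends with probability at least $32^{-3}-o(1)$. $\square$

*Claim 2.* There is $\kappa=\Theta(d/n^2)$ such that $\mathbb E[\bar\tau_{\lambda j}^2]\le\kappa\,\mathbb E[\bar\tau_{\lambda j}]+O(n^{-20})$ for all $\lambda,j$.

*Proof of Claim 2.* Fix $\eta$ and $y=y_j$. Let $\tau(e,f)$ be the average of $\tau_\lambda(y;e,f,g)$ over $g$. Let $\rho$ be the maximum over $e\in y$ of the average of $\tau(e,f)$ over $f\in y-e$. Both $|y|$ and $M-|y|$ are $\Omega(n^2)$, so (6) gives

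$$\rho\le O(n^{-2})\Big(c_1d+\sum_{e\in y}\big(\Gamma_\lambda(\emptyset,y-e)-c_1d\big)^+\Big).$$

By Proposition 5(a), $\rho$ is at most $O(d/n^2)$ plus a nonnegative variable of expectation $O(n^{-20})$.

Given $\eta$ and $y$, the set $G_j$ is a uniform $n$-subset of $y$. Draw two pairs independently from $G_j$, and condition on the first one, $\{e,f\}$. The second pair equals it with probability $1/\binom n2$. Otherwise, it is a uniform pair in $y\setminus\{e,f\}$, or it consists of one of $e,f$ and a uniform element of $y\setminus\{e,f\}$. In both cases, the mean of $\tau$ on the second pair is at most $2\rho$. Therefore

$$\mathbb E[\bar\tau_{\lambda j}^2\mid\eta,y]\le\Big(2\rho+1\big/\tbinom n2\Big)\,\mathbb E[\bar\tau_{\lambda j}\mid\eta,y].$$

Since $\bar\tau_{\lambda j}\le1$, the claim follows. $\square$

*Claim 3.* For $j<k$, we have $\sum_\lambda\mathbb E[I_\lambda(y_j)\,\bar\tau_{\lambda k}]=O(d^2/n)$.

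*Proof of Claim 3.* Draw $(e,f,g)$ as in the definition of $\bar\tau_{\lambda k}$, and put $x=y_k-e$. Given $(\eta,y_j)$, the set $x$ is a uniform superset of $y_j$ of size $m_k-1$. Given also $x$, the pair $(f,g)$ is uniform in $(x\setminus y_j)\times(E^*\setminus x)$. These two sets have sizes $(k-j)n-1$ and $\Omega(n^2)$. By (6) and Proposition 5(b),

$$\mathbb E[I_\lambda(y_j)\bar\tau_{\lambda k}]\le\frac{O(1)}{(k-j)n}\,\mathbb E[I_\lambda(y_j)\Gamma_\lambda(y_j,x)]\le\frac{O(d^2)}{(k-j)n}\,\mathbb E[I_\lambda(y_j)\bar h_\lambda(x)]+O(n^{-20}).$$

Since $y_j\subseteq x$, (3) and (5) give

$$\sum_\lambda I_\lambda(y_j)\bar h_\lambda(x)\le\frac{(k-j)n-1}{n-1}\le2(k-j).$$

Summing over the at most $n^4$ labels proves the claim. $\square$

Now let $\hat\tau_{\lambda j}=\bar\tau_{\lambda j}\mathbf 1\{\bar\tau_{\lambda j}\le2\kappa\}$. By Claim 2,

$$\mathbb E[\bar\tau_{\lambda j}-\hat\tau_{\lambda j}]\le\frac{\mathbb E[\bar\tau_{\lambda j}^2]}{2\kappa}\le\tfrac12\mathbb E[\bar\tau_{\lambda j}]+O(n^{-18}).$$

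Claim 1 then gives $\mathbb E\sum_\lambda\sum_j\hat\tau_{\lambda j}=\Omega(N)$. On the other hand, $\hat\tau_{\lambda j}\le2\kappa I_\lambda(y_j)$. By Claims 1 and 3,

$$\mathbb E\sum_\lambda\Big(\sum_j\hat\tau_{\lambda j}\Big)^2\le4\kappa N+4\kappa\sum_{j<k}\sum_\lambda\mathbb E[I_\lambda(y_j)\bar\tau_{\lambda k}]=O\Big(\frac{\kappa N^2d^2}{n}\Big).$$

The Cauchy–Schwarz inequality yields

$$\Lambda=\Omega\Big(\frac n{\kappa d^2}\Big)=\Omega\Big(\frac{n^3}{d^3}\Big)=\Omega\Big(\frac{n^3}{\log^6n}\Big).$$

Since $\Lambda=O(R\log n)$, we conclude that $R=\Omega(n^3/\log^7n)$. $\square$

## 4. Concluding remarks

We showed that two is the least number of integer variables for which the MMFDP has exact formulations of linear size on all networks. With fewer, the worst-case size on unit-capacity networks is cubic up to logarithmic factors. On these networks, the linear program that keeps one copy of the network for each value of the maximum flow degree is therefore nearly optimal in the worst case. It remains so when one arbitrary integer variable is allowed.

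Three questions remain. The first is whether the factor $\log^7n$ can be removed. The second is whether large capacities force a larger size. The third is whether a superlinear bound holds for the symmetric uncapacitated networks that arise in flow coloring, since our construction relies on capacities.

## References

- Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44.
- Campêlo, M., Huiban, C., Rodrigues, C. D., and Sampaio, R. M. (2015). On the complexity of the flow coloring problem. *Discrete Applied Mathematics*, 197:75–92.
- Campêlo, M. and Matias, J. (2021a). A linear programming approach to the minimum maximum flow degree problem. In *Simpósio Brasileiro de Pesquisa Operacional (SBPO)*.
- Campêlo, M. and Matias, J. (2021b). Using the minimum maximum flow degree to approximate the flow coloring problem. *Annals of Operations Research*.
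- Cevallos, A., Weltge, S., and Zenklusen, R. (2018). Lifting linear extension complexity bounds to the mixed-integer setting. In *SODA*. arXiv:1712.02176.
- Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63:34.
- Conforti, M., Di Summa, M., and Faenza, Y. (2017). Balas formulation for the union of polytopes is optimal. arXiv:1711.00891.
- Hildebrand, R., Oertel, T., and Weismantel, R. (2015). Note on the complexity of the mixed-integer hull of a polyhedron. *Operations Research Letters*, 43(3):279–282.
- Hildebrand, R., Weismantel, R., and Zenklusen, R. (2017). Extension complexity lower bounds for mixed-integer extended formulations. In *SODA*. arXiv:1611.00707.
- Lubell, D. (1966). A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299.
- Matias, J. and Campêlo, M. (2018). Método exato para o problema de coloração de fluxo. In *CLAIO*.
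- Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pelleriti, N. and Pokutta, S. (2026). A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834.
- Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6):41.
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466.
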